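# Unbiased Estimators Characterize Efficient Learning of Linear Models from Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which class-conditional noise matrices allow multinomial logistic models to be learned in polynomial time, with no margin and no assumption on the distribution of instances. Polynomially many examples suffice for every matrix. Under the learning with errors (LWE) assumption, we show that a matrix with distinct rows allows polynomial time if and only if it admits unbiased loss estimators. For a growing number of classes, the condition is that these estimators be polynomially bounded.

The algorithm applies to every nonnegative convex loss and needs no model for the clean labels. It matches the optimal clean risk, after clipping, in time polylogarithmic in the norm bound and the Lipschitz constant. For the hinge and logistic losses, its sample size depends on neither. The lower bound extends to deterministic linear classifiers for all noise matrices of rank at most $k^{1-c}$ on $k$ classes. This gives the same characterization for labels whose components are corrupted independently.

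**Keywords:** class-conditional label noise, unbiased estimators, computational hardness, convex losses

## 1. Introduction

The standard remedy for class-conditional label noise is to replace the loss by an unbiased estimate of it. Natarajan et al. (2018) developed this method for two classes, and van Rooyen and Williamson (2015) and Patrini et al. (2017) extended it to many. Its guarantees have two restrictions.

The first is that the noise matrix must have linearly independent rows. For two classes this costs nothing, since dependent rows are equal. For more classes it excludes very informative labels. Consider four classes on a cycle, and an annotator who is right half of the time and otherwise reports a neighbor:

$$H_\circ=\frac14\begin{pmatrix}2&1&0&1\\1&2&1&0\\0&1&2&1\\1&0&1&2\end{pmatrix}. \tag{1}$$

The correct label is always the most likely one, and any two rows are at total variation distance $1/2$. Yet rows 1 and 3 have the same sum as rows 2 and 4, so the method does not apply.

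The second restriction is that the bounds grow polynomially with the norm of the predictor. This is exponential in the size of the problem when there is no margin.

We ask whether these restrictions belong to the method or to the problem. The first turns out to be inherent, and the second can be removed. Our contributions are the following.

1. We characterize the noise matrices under which multinomial logistic models can be learned efficiently (Theorem 4). Under LWE, they are exactly those with polynomially bounded unbiased estimators.

2. For these matrices we minimize any nonnegative convex loss, with polylogarithmic dependence on its range (Theorem 6). The corrected loss need not be convex, and the clean labels are arbitrary.

3. For every other matrix with separated rows, including (1), we rule out all efficient learners (Theorem 10). This holds although the matrix is known and the hypothesis is unrestricted.

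4. For deterministic linear classifiers, we prove hardness for all matrices of rank at most $k^{1-c}$, and for every matrix with a row in the convex hull of the others (Theorem 11).

Section 2 reviews earlier work, and Section 3 sets up the problem and states the characterization. Section 4 gives the algorithm, and Section 5 the lower bounds. Section 6 describes the cases that remain open.

## 2. Related Work

Unbiased correction is implicit in the statistical query model of Kearns (1998). For linear predictors, the batch and online bounds of Natarajan et al. (2018, Theorems 12 and 13) scale with the product of the Lipschitz constant and the norms of the weights and instances. Feldman et al. (2017) use statistical queries and cutting planes to minimize convex losses, at a cost polynomial in the range of the loss.

Dependence on the margin has been removed when the clean labels are linearly separable (Cohen, 1997; Blum et al., 1998; Dunagan and Vempala, 2004; Diakonikolas et al., 2021). These algorithms rescale the data after discarding or normalizing large points, as in the transform of Forster (2002). We apply this idea to subgradients, using a scatter estimator of the kind studied by Maronna (1976). Theorem 6 then covers the separable case and the bounded case together, as well as problems that are neither. Recent multiclass algorithms tolerate stronger noise under distributional assumptions (Adhikari and Zeng, 2026; Diakonikolas et al., 2026).

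The closest lower bound is due to Diakonikolas et al. (2025). They prove superpolynomial statistical query lower bounds for linear classifiers, using noise matrices in which one row is a convex combination of the others. This condition fails for (1), and their bounds do not cover general algorithms.

Our reduction uses distributions concentrated near hidden parallel hyperplanes. These were related to lattice problems by Bruna et al. (2021), and to halfspace learning by Diakonikolas et al. (2022) and Tiegel (2023). We borrow two further ideas. Labels are encoded by tiny displacements near the origin (Nasser and Tiegel, 2022; Diakonikolas et al., 2025). Layers far from the origin are blurred (Diakonikolas and Kane, 2022). The cryptographic reductions just cited let the noise depend on the instance, whereas ours must reproduce a prescribed matrix.

## 3. Preliminaries

### 3.1 Class-conditional Noise

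Let $(X,Y)\in\mathbb R^d\times[k]$ be a clean example, with $k\ge2$. A *noise matrix* is a row-stochastic $k\times k'$ matrix $H$ with rows $H_1,\dots,H_k$. The learner knows $H$ and sees independent copies of $(X,\tilde Y)$, where $\tilde Y$ has law $H_Y$ given $(X,Y)$. Define

$$\Delta(H)=\min_{i\ne j}\mathrm{TV}(H_i,H_j),\qquad \kappa(H)=\min_{\lambda,\mu}\mathrm{TV}(\lambda H,\mu H),$$

where $\lambda,\mu$ range over probability vectors on $[k]$ with disjoint supports. Equivalently, $\kappa$ is the minimum of $\|vH\|_1/\|v\|_1$ over nonzero $v$ with sum zero. For binary noise, both quantities equal $|1-\rho_{+1}-\rho_{-1}|$. For (1), $\Delta=1/2$ and $\kappa=0$.

**Lemma 1** *Every function of the clean label has an unbiased estimator if and only if $\kappa>0$, that is, if and only if $H$ has linearly independent rows. In this case there are $r_1,\dots,r_k\in\mathbb R^{k'}$ with $\|r_i\|_\infty\le2/\kappa$ such that, for every bounded $\phi$,*

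$$\mathbb E\,\phi(X,Y)=\sum_{i=1}^k\mathbb E\big[\phi(X,i)\,r_i(\tilde Y)\big]. \tag{2}$$

**Proof** The estimators exist exactly when $H$ has a right inverse. Since $vH=0$ forces $v$ to have sum zero, this is equivalent to $\kappa>0$.

On $\{vH:\sum_j v_j=0\}$, the functional $vH\mapsto v_i$ has norm at most $1/\kappa$ with respect to $\ell_1$. By the Hahn–Banach theorem, it is represented by some $r$ with $\|r\|_\infty\le1/\kappa$. Then $Hr-e_i=c\mathbf 1$ for some $c$, and any coordinate other than $i$ shows that $|c|\le1/\kappa$. The vector $r_i=r-c\mathbf 1$ satisfies $Hr_i=e_i$, which gives (2). ■

Such vectors can be found by linear programming. Conversely, $Hr_i=e_i$ for all $i$ implies $\max_i\|r_i\|_\infty\ge1/(k\kappa)$. So $1/\kappa$ measures the size of the best estimators, up to a factor $2k$.

### 3.2 Learning Problems

A *$b$-bit number* is an integer multiple of $2^{-b}$ of absolute value at most $2^b$. The instance $X$ has $b$-bit coordinates and an arbitrary distribution. We consider two problems, each with an unknown matrix $W\in\mathbb R^{k\times d}$.

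- **Logistic learning.** The entries of $W$ are at most $2^b$ in absolute value. Given $X=x$, the label $Y$ has law $\eta_W(x)$, where $\eta_W(x)_i\propto\exp((Wx)_i)$. The goal is a function $q$ with $\mathbb E\|q(X)-\eta_W(X)H\|_1\le\varepsilon$.
- **Classifier learning.** The entries of $W$ are $b$-bit numbers, and $Y=\arg\max_i(WX)_i$, with ties going to the smallest index. The goal is a classifier $h$ with $P(h(X)\ne Y)\le\varepsilon$.

The first goal asks only for the noisy class probabilities, which are identifiable for every $H$. Our algorithm also recovers the clean ones.

A learner is *efficient* if it succeeds with probability at least $2/3$, and both it and its hypothesis run in time $\mathrm{poly}(d,k,b,1/\varepsilon)$. A family of noise matrices is *admissible* if, for some constant $C$, each member has $k'\le k^C$, rational entries of length at most $k^C$, and $\Delta\ge k^{-C}$. A single rational matrix with distinct rows forms an admissible family.

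We use the following bound (Anthony and Bartlett, 1999, Theorem 8.14).

> **(VC)** Suppose a class of binary functions with $p$ real parameters can be evaluated with $t$ arithmetic operations, comparisons and exponentials. Then its VC dimension is $\mathrm{poly}(p,t)$.

Applied to subgraphs, (VC) bounds the pseudo-dimension of a real-valued class. For bounded classes, this gives uniform convergence with polynomially many examples.

**Proposition 2** *For every admissible family, both problems can be solved with $\mathrm{poly}(d,k,1/\varepsilon)$ examples if time is unlimited.*

**Proof** Let $q_W(x)$ be the law of the noisy label under $W$. Minimize the empirical mean of $\|q_W(X)-e_{\tilde Y}\|_2^2$. By (VC), these means converge uniformly. The excess risk of the minimizer $\hat W$ is $\mathbb E\|q_{\hat W}(X)-q_W(X)\|_2^2$, which controls the $\ell_1$ error. In classifier learning, every mistake contributes at least $2\Delta$ to that error. ■

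### 3.3 The Characterization

We use LWE with polynomial modulus and short secrets.

**Assumption 3 (LWE)** *For every constant $C$ there are a polynomially bounded modulus $M=M(n)\ge n^C$ and an efficiently samplable law $\chi$ on $\{-n,\dots,n\}$ with the following property. Draw $s\sim\chi^n$. Polynomial-size circuits have negligible advantage in distinguishing polynomially many samples $(a,\langle a,s\rangle+e \bmod M)$ from uniform pairs, where $a$ is uniform in $\mathbb Z_M^n$ and $e\sim\chi$.*

This follows from the worst-case hardness of approximating standard lattice problems within polynomial factors by quantum circuits (Regev, 2009; Applebaum et al., 2009).

The tensor power $H^{\otimes t}$ describes a label with $t$ components, each corrupted independently by $H$. It has $k^t$ classes.

**Theorem 4** *Suppose Assumption 3 holds.*

1. *An admissible family allows efficient logistic learning if and only if, for some constant $C$, all its members have $\kappa(H)\ge k^{-C}$.*
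2. *For a rational noise matrix $H$ with distinct rows, the following are equivalent:*
   - *every loss has an unbiased estimator under $H$;*
   - *logistic learning is efficient under $H$;*
   - *classifier learning is efficient under the family $\{H^{\otimes t}:t\ge1\}$.*

The algorithmic directions need no assumption. The proof is completed at the end of Section 5.

## 4. Approach of Unbiased Cutting Planes

A *query with tolerance $\tau$* asks for $\mathbb E\,\phi(X,Y)$ to within $\tau$, where $|\phi|\le1$. By (2) and Hoeffding's inequality, it can be answered with high probability from $\mathrm{poly}(k,1/\kappa,1/\tau)$ noisy examples.

Estimating a gradient directly in this way gives an error proportional to the Lipschitz constant. We need an error that is small, in each direction, relative to the gradients in that direction. The next lemma achieves this by downweighting a small fraction of the distribution.

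**Lemma 5** *Let $v=v(X,Y)\in\mathbb R^p$ satisfy $\|v\|\le G$, and let $G,R\ge1\ge\delta>0$. Using $\mathrm{poly}(p,1/\delta,\log(2GR))$ queries with tolerance $\tau=\delta^2/(64p^2)$, one can compute a vector $\hat g$ with the following property. There is a weight $\omega=\omega(v)\in[0,1]$ with $\mathbb E\,\omega\ge1-\delta$ such that, for all $a\in\mathbb R^p$,*

$$\big|\langle\hat g-\mathbb E[\omega v],a\rangle\big|\le\delta\Big(\mathbb E\big[\omega|\langle v,a\rangle|\big]+\|a\|/R\Big). \tag{3}$$

**Proof** Put $\theta=\delta/(2p)$. Let $m$ be the law of $v$ plus an atom of mass $\theta$ at each point $e_i/R$. Its total mass is at most 2. For an invertible matrix $A$, define

$$\omega=(1+\|Av\|^2)^{-1/2},\qquad u=\omega Av,\qquad S=\int uu^\top dm .$$

Since $\|u\|\le1$, queries give a symmetric estimate $\hat T$ of $T=S-\theta I$. Even after rounding its entries to multiples of $\tau$, we have $\|\hat T-T\|_F\le2p\tau\le\theta/16$.

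Start with $A=I/G$. While $\|\hat T\|_F\ge\theta/4$, replace $A$ by $(I+E)A$, where $E=-\hat T/8$. The operator norm of $E$ is at most $1/2$, because $0\preceq S\preceq2I$.

To bound the number of steps, consider

$$\Phi(A)=\int\log(1+\|Av\|^2)\,dm-2\theta\log|\det A| .$$

A step multiplies $1+\|Av\|^2$ by $1+u^\top(2E+E^2)u$. We use $\log(1+x)\le x$ in the integral. In the determinant we use $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$. The change in $\Phi$ is then at most

$$2\langle E,T\rangle+4\|E\|_F^2=-\tfrac14\langle\hat T,T\rangle+\tfrac1{16}\|\hat T\|_F^2\le-\tfrac18\|\hat T\|_F^2\le-\theta^2/128,$$

because $\langle\hat T,T\rangle\ge\frac34\|\hat T\|_F^2$. Initially $\Phi\le\log4+\delta\log G$. The added atoms and Hadamard's inequality give, for every $A$,

$$\Phi(A)\ge2\theta\sum_i\log(\|Ae_i\|/R)-2\theta\log|\det A|\ge-\delta\log R .$$

So the loop stops within $128\,\theta^{-2}\log(4GR)$ steps.

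At that point $\frac\theta2I\preceq S\preceq\frac{3\theta}2I$. Hence

$$1-\mathbb E\,\omega\le\mathbb E[1-\omega^2]=\mathbb E\|u\|^2\le\operatorname{tr}S\le\delta .$$

Use queries to find $\hat u$ with $\|\hat u-\mathbb Eu\|\le\delta\theta/2$, and return $\hat g=A^{-1}\hat u$.

Fix $a$ and put $a'=A^{-\top}a$, so that $\langle u,a'\rangle=\omega\langle v,a\rangle$. Then

$$\frac\theta2\|a'\|^2\le\int\langle u,a'\rangle^2dm\le\|a'\|\int\omega|\langle v,a\rangle|\,dm\le\|a'\|\Big(\mathbb E\big[\omega|\langle v,a\rangle|\big]+\frac{\theta\|a\|_1}{R}\Big).$$

The left side of (3) equals $|\langle\hat u-\mathbb Eu,a'\rangle|$, which is at most $\delta\theta\|a'\|/2$. Since $\theta\|a\|_1\le\|a\|$, the lemma follows. ■

### 4.1 Convex losses

Let $\mathcal W\subset\mathbb R^p$ be the ball of radius $R\ge1$ about the origin. Let $f(w;x,y)\ge0$ be convex in $w$, with subgradients of norm at most $G\ge1$ on $\mathcal W$. We assume that $f$ and a fixed choice of subgradient can be evaluated to any precision in polynomial time. Write

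$$F(w)=\mathbb E f(w;X,Y),\qquad F_B(w)=\mathbb E\min\{f(w;X,Y),B\}.$$

Convexity and nonnegativity bound a directional derivative from one side. The proof below shows that this is enough to absorb the relative error in (3).

**Theorem 6** *Let $\kappa(H)>0$ and $0<\varepsilon\le1\le B$. For every clean distribution, one can find from noisy examples a point $\hat w\in\mathcal W$ such that, with probability at least $0.99$,*

$$F_B(\hat w)\le\min_{w\in\mathcal W}F(w)+\varepsilon .$$

*The time and sample size are polynomial in $p$, $B/\varepsilon$, $1/\kappa$, $\log(2GR)$ and the encoding lengths of $H$ and of an example.*

*For the logistic loss and the (weighted or multiclass) hinge loss of a linear predictor, $\mathrm{poly}(d,k,k',B/\varepsilon,1/\kappa)$ examples suffice, whatever $b$, $G$ and $R$ are.*

**Proof** Let $F^*$ be the minimum of $F$ on $\mathcal W$. We may assume $F^*<B$, since otherwise every point qualifies. Put

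$$\mathcal G=\{w'\in\mathcal W:F(w')\le F^*+\varepsilon/4\}.$$

Shrinking $\mathcal W$ toward a minimizer shows that $\mathcal G$ contains a ball of radius $\varepsilon/(8G)$.

*Valid cuts.* At a point $w\in\mathcal W$, apply Lemma 5 to the subgradient $v$ of $f(\cdot\,;X,Y)$ at $w$, with $\delta=\varepsilon/(32B)$. We claim that

$$F_B(w)>F^*+\varepsilon/2\quad\Longrightarrow\quad\langle\hat g,w'-w\rangle<0\ \text{ for all }w'\in\mathcal G. \tag{4}$$

Put $a=w'-w$ and $\gamma=-\mathbb E[\omega\langle v,a\rangle]$. Convexity gives $\langle v,a\rangle\le f(w';X,Y)-f(w;X,Y)$. Since $f\ge0$,

$$\gamma\ge\mathbb E[\omega f(w;X,Y)]-F(w')\ge F_B(w)-\delta B-F(w')\ge7\varepsilon/32 .$$

The same inequality bounds the positive part: $\mathbb E[\omega\langle v,a\rangle_+]\le F(w')\le5B/4$. Therefore

$$\mathbb E\big[\omega|\langle v,a\rangle|\big]=2\,\mathbb E[\omega\langle v,a\rangle_+]+\gamma\le5B/2+\gamma .$$

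Now (3) and $\|a\|\le2R$ give

$$\langle\hat g,a\rangle\le-\gamma+\delta\Big(\frac{5B}2+\gamma+2\Big)\le-\frac{31}{32}\cdot\frac{7\varepsilon}{32}+\frac{9\varepsilon}{64}<0,$$

which proves (4).

*The algorithm.* Run the central-cut ellipsoid method from $\mathcal W$. Cut with $w$ at a center $w\notin\mathcal W$, and with $\hat g$ otherwise. Stop early if $\hat g=0$. After $\mathrm{poly}(p,\log(2GR/\varepsilon))$ cuts, the method produces an ellipsoid that contains all uncut points and has smaller volume than $\mathcal G$ (Grötschel et al., 1988, Chapter 3).

By (4), some center in $\mathcal W$ must therefore satisfy $F_B(w)\le F^*+\varepsilon/2$. This also holds if we stop early. Estimate $F_B$ to within $\varepsilon/4$ at all centers in $\mathcal W$, and return the best one.

*Resources.* There are polynomially many queries, and each can use fresh examples. In Lemma 5, the matrix $A$ is a product of polynomially many matrices with short rational entries. The map $v\mapsto u$ is $\|A\|$-Lipschitz, so polynomial precision in $v$ suffices.

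For the logistic and hinge losses, we instead answer all queries from one sample. Each term $\phi(x,i)r_i(\tilde y)$ of (2) belongs to a class parametrized by $(w,A)$. It can be compared with a threshold by polynomially many arithmetic operations, comparisons and exponentials, since the one square root can be removed by squaring. By (VC), the stated number of examples estimates all these terms to within $\tau/k$, uniformly over all $w$ and $A$. ■

### 4.2 Consequences

Take two classes and the cost-weighted hinge loss $\ell_\alpha$ of Natarajan et al. (2018). Clipping a score to $[-1,1]$ gives a loss of at most $\min\{\ell_\alpha,2\}$. So Theorem 6 with $B=2$ yields a clipped linear predictor whose clean $\ell_\alpha$-risk is within $\varepsilon$ of the best in $\mathcal W$. The sample size is polynomial in the dimension and does not involve any norm.

**Corollary 7** *If an admissible family has $\kappa(H)\ge k^{-C}$, then logistic learning and classifier learning are efficient. Both use $\mathrm{poly}(d,k,1/\varepsilon)$ examples.*

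**Proof** For logistic learning, use the loss $-\log\eta_W(x)_y$ with accuracy $\varepsilon'=\varepsilon^2/6$ and $B=\log(k/\varepsilon')$. Put $\hat\eta=(1-\varepsilon')\eta_{\hat W}+(\varepsilon'/k)\mathbf 1$. Its logarithmic loss exceeds the clipped loss of $\hat W$ by at most $2\varepsilon'$. Hence $\mathbb E\,\mathrm{KL}(\eta_W(X)\,\|\,\hat\eta(X))\le3\varepsilon'$. Pinsker's inequality gives $\mathbb E\|\hat\eta(X)-\eta_W(X)\|_1\le\varepsilon$, and we return $q=\hat\eta H$.

For classifier learning, unequal scores differ by at least $2^{-2b}$. Append a constant feature, subtract $i2^{-2b}/k$ from score $i$, and multiply all scores by $k2^{2b}$. The resulting scores $t$ have zero hinge loss $\max_i(1_{\{i\ne y\}}+t_i-t_y)$. Apply Theorem 6 with $B=1$. The clipped hinge loss dominates the classification error. ■

## 5. Hardness without Unbiased Estimators

When the rows of $H$ are dependent, different groups of classes can produce the same law of the noisy label. We construct instances in which an efficient learner detects nothing beyond this common law.

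### 5.1 Hiding a label

Let $Q=[-1/2,1/2)$, let $0<\xi\le1/(8k)$, and put $\beta=\xi/16$. For $s\in\mathbb Z^n$ with $\|s\|_1\le n^2$, define a law $P_s$ on $Q\times Q^n$ as follows. Draw $u$ uniformly from $Q^n$ and $\nu$ uniformly from $[-\beta,\beta]$. Put

$$u_0=\langle s,u\rangle+\nu+j,$$

where $j$ is the integer for which $u_0\in Q$. Call the point $(u_0,u)$ *active* if $j=0$.

To encode a shift $\theta\in[0,k\xi]$, draw $c$ uniformly from $[1,2]$ and output

$$\mathrm{Enc}_\theta(u_0,u)=(x_0,x')=(cu_0+\theta,\ cu).$$

Someone who knows $s$ can compute

$$z=x_0-\langle s,x'\rangle=c(j+\nu)+\theta. \tag{5}$$

At an active point, $z$ reveals $\theta$. At every other point, the random factor $c$ erases it. The encoder does not need to know which case has occurred.

**Lemma 8**

1. *Under $P_s$, a point is active with probability at least $1/(2n^2)$. At active points $|z-\theta|\le\xi/8$. At inactive points $|z|\ge3/4$.*
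2. *Under $P_s$ restricted to inactive points, the laws of $\mathrm{Enc}_\theta$ and $\mathrm{Enc}_0$ are within $10n^2\theta$ in total variation.*
3. *Under the uniform law on $Q^{n+1}$, they are within $\theta$.*
4. *An efficient map sends an LWE sample with secret $s$ to within $n^2/(M\beta)$ of $P_s$. It sends a uniform pair to within the same distance of the uniform law on $Q^{n+1}$.*

**Proof**

1. The variable $\langle s,u\rangle+\nu$ is symmetric and unimodal, and its support has length at most $n^2+1$. So it lies in $Q$ with probability at least $1/(n^2+1)$. The bounds on $z$ follow from (5).

2. If $s=0$, every point is active. Otherwise $u_0$ is uniform on $Q$. Fix $\nu$ and $j\ne0$, and let $\Omega$ be the set of $u$ that lead to this $j$. Put $\sigma=\theta/(j+\nu)$, so that $|\sigma|\le2\theta$ and $z=(c+\sigma)(j+\nu)$.

   The same map then produces $\mathrm{Enc}_\theta$ from $(c+\sigma,x')$ and $\mathrm{Enc}_0$ from $(c,x')$. On the event $u\in\Omega$, the pair $(c,x')$ has density
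   $$\rho(c,x')=c^{-n}\,1_{\{c\in[1,2],\ x'/c\in\Omega\}}.$$
   This event therefore contributes at most $\int(\rho(c,x')-\rho(c+\sigma,x'))_+$ to the distance.

   Call a draw *interior* if $c$ is farther than $2\theta$ from $\{1,2\}$, every $u_i$ with $i\ge1$ is farther than $\theta$ from $\pm1/2$, and $u_0$ is farther than $n^2\theta$ from $\pm1/2$. For such a draw, $cu/(c+\sigma)$ differs from $u$ by at most $\theta$ in each coordinate, so it lies in $\Omega$. Hence $\rho(c+\sigma,x')\ge(1-2n\theta)\rho(c,x')$.

   The other draws have total probability at most $(4+2n+2n^2)\theta$. Summing over $j$ and averaging over $\nu$ gives the bound.

3. Given $c$ and $u$, we are shifting a uniform variable on an interval of length at least 1 by $\theta$.

4. Map the pair $(a,a_0)$ to $u=(a+\zeta)/M$ and $u_0=a_0/M+\nu$, both reduced modulo 1 into $Q$. Here $\zeta$ is uniform on $[0,1)^n$ and $\nu$ is uniform on $[-\beta,\beta]$. Then $u$ is uniform. For an LWE sample,
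   $$u_0\equiv\langle s,u\rangle+\nu+(e-\langle s,\zeta\rangle)/M \pmod 1.$$
   The last term is at most $2n^2/M$ in absolute value, so deleting it costs at most $n^2/(M\beta)$. For a uniform pair, adding a uniform element of $[0,1/M)$ makes $u_0$ exactly uniform, at a cost of at most $1/(2M\beta)$. ■

### 5.2 The hard distribution

Let $\lambda^1,\dots,\lambda^r$ be probability vectors on $[k]$ with disjoint supports $I_1,\dots,I_r$. Suppose that for some $\pi$,

$$\lambda^gH=\pi\ \text{ for all }g,\qquad \mathrm{TV}(H_i,\pi)\ge\Delta/3\ \text{ for all }i\in I_1\cup\dots\cup I_r. \tag{6}$$

Draw independent secrets $s_1,\dots,s_r\sim\chi^n$, which are shared by all examples. For $0\le t\le r$, define a law $D_t$ of noisy examples as follows.

1. Draw one point from each $P_{s_g}$. Let $g^*$ be the first index whose point is active, or $\infty$ if there is none.
2. If $g^*\le t$, draw $Y\sim\lambda^{g^*}$ and $\tilde Y\sim H_Y$. Encode point $g^*$ with shift $\xi Y$, and the others with shift 0.
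3. Otherwise draw $\tilde Y\sim\pi$, and encode all points with shift 0.
4. Round the encodings to multiples of $2^{-n}$. The instance $X$ lists the monomials of degree at most two in each encoding.

Thus $d\le r(n+2)^2$ and $b=2n$. Under $D_0$, the noisy label is independent of the instance. The hard distribution is $D_r$.

We will take $1/\xi$ to be an integer bounded by a polynomial in $n$. For large $n$, rounding then changes the quantity $z_g$ of (5) by at most $\xi/8$. For $i\in I_g$, define the score

$$\varphi_i(X)=\tfrac14-(z_g/\xi-i)^2 .$$

It is linear in $X$, with polynomially bounded coefficients that are multiples of $1/4$. By part 1 of Lemma 8, under $D_r$,

$$\varphi_i(X)\ge\tfrac3{16}\ \text{ if }g^*<\infty\text{ and }i=Y,\qquad \varphi_i(X)\le-\tfrac5{16}\ \text{ otherwise.} \tag{7}$$

Active points after the first do not affect (7), because they carry shift 0 and the classes are numbered from 1.

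**Lemma 9** *Suppose Assumption 3 and (6) hold. Let $\alpha$ be a lower bound on $P(g^*<\infty)$ for all secrets, and let $k$, $k'$ and $1/(\alpha\Delta)$ be polynomially bounded in $n$. For every polynomial time bound there is a polynomially bounded integer $1/\xi$ with the following property. For large $n$, no learner within that time bound, given examples from $D_r$, outputs with probability at least $1/2$ a classifier $h$ such that*

$$P\big(g^*<\infty,\ h(X)\ne Y\big)\le\alpha\Delta/12. \tag{8}$$

**Proof** We first turn such a learner into a test between $D_r$ and $D_0$. Put $E_i=\{\tilde y:H_{i\tilde y}>\pi_{\tilde y}\}$ and

$$\psi(x,\tilde y)=1_{\{\tilde y\in E_{h(x)}\}}-\pi(E_{h(x)}).$$

Under $D_0$, the mean of $\psi$ is zero for every $h$. Under $D_r$, its conditional mean given $X$ is zero if $g^*=\infty$. If $g^*<\infty$, the conditional mean is at least $\Delta/3$ when $h(X)=Y$, and at least $-1$ otherwise. So (8) implies $\mathbb E\psi\ge\alpha\Delta/6$.

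Run the learner and average $\psi$ over $O((\alpha\Delta)^{-2})$ further examples. This distinguishes $D_r$ from $D_0$ with advantage at least $0.4$. Let $N$ bound the total number of examples used. It is a polynomial that does not depend on $\xi$. Choose

$$1/\xi=200\,rNn^2k,\qquad M\ge100\,rNn^2/\beta .$$

We now show that no such test exists. For $1\le t\le r$, consider the following sampler. It draws the secrets $s_g$ with $g\ne t$ itself, and receives point $t$ of each example from an outside source.

- If a point with index below $t$ is active, it proceeds as in $D_{t-1}$.
- Otherwise it draws $Y\sim\lambda^t$ and $\tilde Y\sim H_Y$. It encodes point $t$ with shift $\xi Y$, and the other points with shift 0.

Call this the *shifted* sampler. The *unshifted* sampler is the same, except that it always encodes point $t$ with shift 0.

Suppose the source is $P_{s_t}$. The unshifted sampler produces exactly $D_{t-1}$, because $\lambda^tH=\pi$. The shifted sampler differs from $D_t$ only by shifting point $t$ when that point is inactive. By part 2 of Lemma 8, it is within $10n^2k\xi$ of $D_t$ per example.

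Suppose instead that the source is uniform. By part 3, the two samplers are within $k\xi$ of each other per example.

By part 4 and Assumption 3, changing the source of either sampler changes the test's acceptance probability by at most $2Nn^2/(M\beta)$ plus a negligible amount. Here the circuit holds $H$ and the $\lambda^g$ as advice. It simulates all real random variables with polynomially many bits, at negligible cost.

We pass from $D_t$ to $D_{t-1}$ by changing the source, removing the shift, and changing the source back. Summing over $t$ bounds the advantage by

$$rN\Big(11n^2k\xi+\frac{4n^2}{M\beta}\Big)+o(1)\le0.1+o(1),$$

a contradiction. ■

### 5.3 Lower bounds

In a logistic model, classes whose scores differ by constants are mixed in fixed proportions. One side of a linear dependence can therefore supply the law $\pi$ at inactive points.

**Theorem 10** *Suppose Assumption 3 holds. If an admissible family satisfies no bound of the form $\kappa(H)\ge k^{-C}$, then it does not allow efficient logistic learning.*

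**Proof** The family has finitely many members for each $k$. So either some member has $\kappa=0$, or there is a sequence with $k\to\infty$ and $\kappa=k^{-\omega(1)}$. In the first case, fix that member and let $n\to\infty$. In the second, put $n=k$. In both cases $\kappa$ is negligible in $n$.

Let $\lambda,\mu$ attain $\kappa$. At most one row of $H$ is at distance less than $\Delta/2$ from $\lambda H$. Exchange $\lambda$ and $\mu$ if necessary, so that this row is outside the support of $\lambda$. Every row in that support is then at distance at least $\Delta/2-\kappa\ge\Delta/3$ from $\pi=\lambda H$. Thus (6) holds with $r=1$, and we take $\alpha=1/(2n^2)$.

Define a logistic model by the scores

$$(WX)_i=\begin{cases}6n\,\varphi_i(X)&\text{if }\lambda_i>0,\\ \max\{\log\mu_i,-n\}&\text{otherwise.}\end{cases}$$

For large $n$, the entries of $W$ are at most $2^b$. By (7), $\eta_W(X)$ is within $O(ke^{-n})$ of the point mass at $Y$ when $g^*=1$. It is within $O(ke^{-n})$ of $\mu$ when $g^*=\infty$. Since $\mathrm{TV}(\mu H,\pi)=\kappa$, the noisy examples of this model are negligibly far from $D_1$.

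Run an efficient logistic learner on $D_1$ with $\varepsilon=\alpha\Delta^2/24$. Its time bound does not depend on $\xi$, and it succeeds with probability at least $2/3-o(1)$. Let $h(x)$ be the index of a row nearest to $q(x)$. If $g^*=1$ and $h(X)\ne Y$, then $\|q(X)-H_Y\|_1\ge\Delta$. By Markov's inequality, $h$ satisfies (8) for large $n$. This contradicts Lemma 9. ■

The proof shows that an efficient learner fails even on instances whose clean label is almost certain. To make all labels deterministic, we use many groups of classes. Tverberg's theorem provides them: any $(r-1)(m+1)+1$ points in $\mathbb R^m$ can be partitioned into $r$ sets whose convex hulls share a point (Tverberg, 1966).

**Theorem 11** *Suppose Assumption 3 holds. An admissible family does not allow efficient classifier learning in either of the following cases.*

1. *Some member has a row in the convex hull of its other rows.*
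2. *For some $c>0$, it has members with arbitrarily large $k$ and $\operatorname{rank}H\le k^{1-c}$.*

**Proof**

1. Write $H_j=\lambda H$ with $\lambda_j=0$. Then (6) holds with $r=1$ and $\pi=H_j$. Give the score $\varphi_i$ to each class $i$ in the support of $\lambda$, the score 0 to class $j$, and the score $-1$ to the rest. By (7), $D_1$ is exactly the noisy distribution of this linear classifier. Learning it to error $\alpha\Delta/12$, with $\alpha=1/(2n^2)$, contradicts Lemma 9.

2. The rows lie in an affine space of dimension $\operatorname{rank}H-1$. By Tverberg's theorem, there are $\lceil k^c\rceil$ disjoint groups of rows whose convex hulls share a point $\pi$. At most one row is at distance less than $\Delta/2$ from $\pi$. Discard its group.

   Put $n=\lfloor(k^c-1)^{1/3}\rfloor$ and keep $r=n^3$ groups. Then (6) holds, $k$ is polynomial in $n$, and
   $$P(g^*=\infty)\le\big(1-1/(2n^2)\big)^{n^3}\le e^{-n/2}.$$
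   Give the scores $\varphi_i$ to the classes in these groups, and $-1$ to the rest. By (7), the noisy distribution of this classifier is within $e^{-n/2}$ of $D_r$. Learning it to error $\Delta/24$ contradicts Lemma 9 with $\alpha=1/2$. ■

**Proof of Theorem 4** Part 1 follows from Corollary 7 and Theorem 10. Together with Lemma 1, it gives the equivalence of the first two statements in part 2.

For the third statement, marginalizing to one component shows that $\Delta(H^{\otimes t})\ge\Delta(H)$. So the tensor powers form an admissible family.

Suppose $H$ has a right inverse $J$, and let $L$ be the largest $\ell_1$ norm of a row of $J$. Then $J^{\otimes t}$ is a right inverse of $H^{\otimes t}$, which gives $\kappa(H^{\otimes t})\ge L^{-t}$. This is inverse polynomial in $k^t$, so Corollary 7 applies.

Otherwise $\operatorname{rank}H^{\otimes t}\le(k-1)^t=(k^t)^{1-c}$ for some $c>0$, and Theorem 11 applies. ■

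## 6. Conclusions and Future Work

For multinomial logistic models, under LWE, the method of unbiased estimators applies to exactly the noise matrices that allow efficient learning. Where it applies, cutting planes make it work for every nonnegative convex loss, without a margin or a small norm.

Two cases are not settled here. The first is classifier learning under a single fixed matrix whose rows are dependent but in convex position, such as (1). Under that matrix, the indicators of $\{1,2\}$ and $\{1,4\}$ have unbiased estimators. Together they determine the class, and each is a Boolean function of six halfspaces. Hardness for (1) would therefore rule out efficient statistical query learning of such functions. To our knowledge this is open; see Alman et al. (2026) for recent algorithms.

The second case concerns learners whose time may be polynomial in the norm of $W$ rather than in its logarithm. The norm in our reduction exceeds the learner's running time, so the reduction does not exclude them. The boundary in that setting may be different.
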